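# The Optimal Privacy Gain of Wireless Aggregation: Lattice Noise and a Bandwidth–Energy Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider private computation over a Gaussian multiple access channel with $K$ randomly sampled users. Over-the-air schemes usually hide the users behind Gaussian noise, and Mohamed, Chang and Tandon obtained central leakage $\mathcal O(K^{-3/4})$ in this way. We determine how much more privacy is possible, at the same utility, when the artificial noise may have any distribution. For high-privacy schemes with leakage $\epsilon$, $d$ channel uses and noise energy $E$, the largest possible gain over the best Gaussian scheme is
$$\min\{\sqrt d,\ E^{1/4},\ K\epsilon\},$$
up to logarithmic factors. The converse covers every task, nonlinear encoders and any number of adaptive iterations. The gain is attained in one iteration by noise supported on a lattice. In particular, a task that costs $K^{-3/4}$ with Gaussian noise can cost $K^{-7/8}$ with other noise, and never less. Lattice noise also lets the server evaluate any one-hidden-layer ReLU network of the average gradient almost as accurately as a curator who adds noise after the nonlinearity. For the $\ell_1$ norm in dimension $N$, this beats every Gaussian scheme by a factor of about $\sqrt N$.

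## I. Introduction

In wireless federated learning, users transmit simultaneously and a parameter server (PS) receives the noisy sum of their signals. Each user is then protected by the noise of all the others [2] and by the thermal noise of the receiver [3]. Sampling the users gives further protection [4]. Mohamed, Chang and Tandon [1] combined these effects and obtained per-iteration differential privacy (DP) leakage $\mathcal O(K^{-3/4})$. They asked how large the privacy gain can be, and how it trades off against wireless resources.

A leakage exponent is meaningful only at a fixed utility, since leakage can always be lowered by transmitting more weakly. For linear statistics the picture is well understood. Gaussian noise is nearly optimal for unbiased mean estimation [5]. For convex empirical risk minimization it matches, up to logarithms, lower bounds that hold even for a trusted curator [6]. Accordingly, other additive noises have mostly been designed to imitate the Gaussian [7] or to improve constants [8].

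A server also needs nonlinear statistics of the aggregate, such as the norm of the average gradient or the distance between two data distributions. Here counting distinct elements suggests that the shape of the noise matters. That count can be estimated from a table of almost uniform bits [9], or from sums modulo two [10], [11]. Cheu and Ullman [12] proved lower bounds for the pan-private and shuffle models in which those algorithms operate. None of these works involves a physical channel or an energy constraint.

This leads to the following question. *If the artificial noise may have any distribution, by how much can the leakage of Gaussian wireless aggregation be reduced on the same task, and how much bandwidth and energy does the reduction require?*

| | Without sampling | With sampling, $p\asymp K^{-1/2}$ |
|---|---|---|
| Leakage with Gaussian noise | $K^{-1/2}$ [2] | $K^{-3/4}$ [1] |
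| Leakage with the best noise | $K^{-3/4}$ | $K^{-7/8}$ |
| Bandwidth required | $K^{1/2}$ | $K^{1/4}$ |
| Noise energy required | $K$ | $K^{1/2}$ |

**Table I.** The second row is the least achievable leakage among tasks whose optimal Gaussian leakage is the first row (Corollary 1). Logarithms are omitted.

**Main Contributions:** We answer the question up to logarithmic factors (Theorem 1). The proof has three parts.

1. Lattice noise turns the receiver's thermal noise into noise on Fourier features of the aggregate. This gives curator-level accuracy for a broad class of nonlinear statistics (Theorem 2).
2. Gaussian schemes cannot match this accuracy, even with sampling, interaction and unlimited resources (Theorem 3).
3. Every scheme can be reproduced by a Gaussian scheme whose leakage is larger by a controlled factor. The factor is bounded by a channel capacity (Theorem 4) and by the number of users (Theorem 5).

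We use several known ideas. Lattices entered over-the-air computation in [13], and Gaussian-blurred lattices underlie continuous LWE [14]. Theorem 3 uses moment matching [15], which has been applied to local privacy in [11], [16]. Theorem 4 uses a determinant potential familiar from linear bandits [17]. Theorem 5 combines a hybrid argument like that of [12] with online learning of the data distribution [18], [19].

*Notations:* Vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $\varphi$ is the standard Gaussian density. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathrm{TV}$ for total variation and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for Hellinger distance. A divergence between random vectors means the divergence between their laws. Tildes in $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hide powers of $\ln K$.

## II. System Model

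*Wireless Channel Model:* There are $K\ge2$ users, and user $k$ holds a record $x_k$ in a finite set $\mathcal X$. No distribution is assumed on the records. As in [1], users invert their channel gains. We normalize the thermal noise variance to one.

A *scheme* runs for finitely many iterations. In iteration $t$ the PS announces an encoder $\mathbf g_t:\mathcal X\to\mathbb R^{d_t}$, a sampling probability $p_t$, and the law of the total artificial noise $\mathbf n_t$. These may depend arbitrarily on the *history*, which consists of the earlier received signals and the coins of the PS. Each user joins the set $\mathcal K_t$ independently with probability $p_t$, and the PS receives
$$\mathbf y_t=\sum_{k\in\mathcal K_t}\mathbf g_t(x_k)+\mathbf z_t,\qquad \mathbf z_t=\mathbf n_t+\mathbf m_t,\qquad \mathbf m_t\sim\mathcal N(0,\mathbf I).\tag{1}$$
Given the history, $\mathcal K_t$, $\mathbf n_t$ and $\mathbf m_t$ are fresh and independent. In [1] the noise variance fluctuates with $|\mathcal K_t|$. We decouple the two in order to study the shape of the noise.

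The scheme has *bandwidth* $d$ and *energy* $E$ if, along every history,
$$\sum_t d_t\le d,\qquad \sum_t E_t\le E,\qquad\text{where } E_t=\mathbb E[\|\mathbf n_t\|^2\mid\text{history}].$$

A scheme is *Gaussian* if every $\mathbf n_t$ is Gaussian. By whitening and changing the encoder, we may then assume $\mathbf n_t=0$. Noisy federated SGD is the case in which $\mathbf g_t$ is a scaled, clipped gradient.

*Privacy Definitions:* We use Rényi DP of order two [20], accounted separately for each record as in [21].

**Definition 1.** The *local leakage* of record $x$ in iteration $t$ is
$$\epsilon_t(x)=\sup_{0\le r\le1}\sqrt{\chi^2(\mathbf z_t+r\mathbf g_t(x)\,\|\,\mathbf z_t)}.$$
The scheme has *leakage* $\epsilon$ if $\sum_t p_t^2\epsilon_t(x)^2\le\epsilon^2$ for every $x$ and every history.

The supremum over $r$ reflects that privacy is certified on a convex clipping set containing zero. Sampling multiplies the $\chi^2$ divergence by exactly $p_t^2$. By data processing and composition, the order-two Rényi divergence of the transcript from the transcript with one user removed is therefore at most $\epsilon^2$. For a Gaussian scheme,
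$$\epsilon_t(x)^2=e^{\|\mathbf g_t(x)\|^2}-1.\tag{2}$$
Thus $\epsilon_t(x)\le2\|\mathbf g_t(x)\|$ whenever $\|\mathbf g_t(x)\|\le1$. The operating point of [1] corresponds to $p_t\asymp K^{-1/2}$ and $\epsilon_t\asymp K^{-1/4}$.

Our converses assume only this order-two guarantee. Our lattice schemes satisfy Gaussian-type Rényi bounds of every order, so they convert to $(\epsilon,\delta)$-DP in the same way as the Gaussian mechanism.

**Definition 2.** A scheme *$\eta$-simulates* another if its PS can generate a transcript that is, for every dataset, within total variation $\eta$ of the other scheme's transcript.

The simulating scheme solves every task that the original solves, losing at most $\eta$ in success probability.

## III. Main Results & Discussions

### A. The optimal privacy gain

**Theorem 1.** *Let $\Gamma=\min\{\sqrt d,E^{1/4},K\epsilon\}$, and suppose $\Gamma\ge C\ln K$.*

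*(a) Put $G=C\Gamma\sqrt{\ln((2+E)|\mathcal X|)}$. Every scheme with leakage $\epsilon$, bandwidth $d$, energy $E$ and local leakages at most $1/G$ is $\frac14$-simulated by a Gaussian scheme with leakage $2G\epsilon$. If $\Gamma=K\epsilon$, the condition on local leakages is not needed.*

*(b) Suppose $\epsilon\Gamma\le1$. There is a binary testing task with $|\mathcal X|\le K$ that is solved, with error probability at most $0.02$, by a one-iteration scheme with $p_1=1$, leakage $\epsilon$, bandwidth $d$ and energy $E$. Every Gaussian scheme that solves it with error probability at most $1/3$ has leakage at least $c\,\Gamma\epsilon/\ln^{3/2}K$.*

The proof is in Appendix G. The condition in (a) asks that the simulating Gaussian scheme have local leakage $\mathcal O(1)$. This is the regime in which the Gaussian mechanism is normally combined with sampling.

**Corollary 1.** *Fix $\gamma\in(0,1)$, and let $|\mathcal X|$ be polynomial in $K$.*

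*(a) Suppose Gaussian schemes need leakage $\tilde\Omega(K^{-\gamma})$ to solve a task with probability $2/3$. Then every scheme that solves it with probability $11/12$ has leakage $\tilde\Omega(K^{-(1+\gamma)/2})$.*

*(b) There is a task whose optimal Gaussian leakage is $\tilde\Theta(K^{-\gamma})$ and which can be solved with leakage $\tilde{\mathcal O}(K^{-(1+\gamma)/2})$, bandwidth $K^{1-\gamma}$ and energy $K^{2(1-\gamma)}$.*

Taking $\gamma=1/2$ and $\gamma=3/4$ gives Table I. Appendix G also shows that the listed resources are necessary at the listed sampling rates, and that estimating an $\ell_1$ norm attains the same leakage exponents.

### B. Achievability by lattice noise

For $0<a\le1/8$, let $s=\sqrt{2\ln(1/a)}$. *Lattice noise with parameter $a$* has independent coordinates with
$$\Pr(n=2\pi l/s)\propto e^{-2\pi a|l|},\qquad l\in\mathbb Z.$$
It is a scaled difference of two geometric variables. The users can therefore generate it without coordination from independent negative binomial shares, as in [22].

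**Lemma 1.** *Let $\mathbf z$ be lattice noise plus thermal noise. Each coordinate satisfies $\mathbb En^2\le a^{-2}$ and*
$$\mathbb E\cos(\theta+sz)=a\cos\theta\qquad\text{for all }\theta\in\mathbb R.\tag{3}$$
*For any shift $\mathbf v$, put $\epsilon_0=4sa\|\mathbf v\|$. The Rényi divergences of every order $\alpha>1$ between $\mathbf z+\mathbf v$ and $\mathbf z$ are at most $\alpha\epsilon_0^2/2$, in both directions. In particular, $\chi^2\le e^{\epsilon_0^2}-1$.*

The proof is in Appendix B. The lattice noise hides the amplitude of the aggregate and leaves only its phase. Thermal noise then attenuates the phase signal by the factor $a$. By (3), the PS obtains an unbiased estimate of a cosine of the aggregate, even when each channel use carries very little information.

Let $\mathbf f:\mathcal X\to\mathbb R^N$ satisfy $\|\mathbf f(x)\|\le1$, and let $\bar{\mathbf f}=K^{-1}\sum_k\mathbf f(x_k)$. Consider any finite sum
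$$F(\boldsymbol\theta)=\sum_jc_j\,|\langle\mathbf v_j,\boldsymbol\theta\rangle-b_j|,\qquad \|\mathbf v_j\|=1,\quad |b_j|\le1,$$
and define
$$\Lambda=\max_{\|\mathbf v\|\le1}\sum_j|c_j|\,|\langle\mathbf v_j,\mathbf v\rangle|.$$
On the unit ball, every one-hidden-layer ReLU network has this form up to an additive constant.

**Theorem 2.** *For $0<\epsilon\le p\le1$, there is a one-iteration lattice scheme with sampling probability $p$ and leakage $\epsilon$ whose estimate $\hat F$ satisfies, on every dataset,*
$$\sqrt{\mathbb E(\hat F-F(\bar{\mathbf f}))^2}\le\frac{C\Lambda\ln(NK)}{K\epsilon}+\Lambda\sqrt{\frac{1-p}{Kp}}.$$

The proof is in Appendix C. The function $F$ is $\Lambda$-Lipschitz, so a curator who evaluates it exactly and calibrates noise to this bound has error about $\Lambda/(K\epsilon)$. Theorem 2 loses one logarithm and the sampling error, whatever the width of the network.

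**Remark 1.** Additional independent noise on the same lattice leaves the estimate unchanged and cannot increase the leakage. Users may therefore oversupply noise to guard against dropouts or collusion. This costs energy but no accuracy.

We next compare with Gaussian schemes. Let $\mathcal X=\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$, and let $L$ be the least multiple of $4$ with $2^L\ge16N$.

The *grid test* with integer step $u\ge1$ is defined when $NLu\le K$. It is promised that, for each $j$, at most $Lu$ users hold $\pm\mathbf e_j$. The task is to decide between two cases: all coordinates of $\sum_kx_k$ equal $0$ modulo $4u$, or all of them equal $2u$ modulo $4u$.

**Theorem 3.** *Let $N\ge C$.*

*(a) For any $p\in(0,1]$ with $up\ge3L(1-p)$, a one-iteration lattice scheme solves the grid test with error probability at most $0.02$, bandwidth $N$, energy $N^2$ and leakage $50/(u\sqrt N)$.*

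*(b) Every Gaussian scheme that solves the grid test with error probability at most $1/3$ has leakage at least $c/(u\sqrt L)$.*

*(c) Let $K\ge NL$ and $\epsilon\le c/\sqrt L$. For every Gaussian scheme with leakage $\epsilon$, there is a dataset on which its estimate of $\|K^{-1}\sum_kx_k\|_1$ errs, with probability greater than $1/3$, by at least*
$$c\min\Big\{\frac{N}{K\epsilon L},\ L^{-3/2}\Big\}.$$

The proof is in Appendix D. The $\ell_1$ norm has $\Lambda=\sqrt N$, so Theorem 2 with $p=1$ gives error $\tilde{\mathcal O}(\sqrt N/(K\epsilon))$. When $N\le K\epsilon$, part (c) shows that Gaussian noise is worse by a factor $\tilde\Omega(\sqrt N)$.

### C. Converse for arbitrary noise

**Theorem 4 (Limited resources).** *Consider a scheme with leakage $\epsilon$, bandwidth $d$ and energy $E$. Let $\eta\in(0,1)$, and let $G\ge\sqrt6$ satisfy*
$$G^2\ \ge\ \frac{32}{\eta^2}\,d\,\ln\Big(1+\frac{6E}{G^2d}\Big).\tag{4}$$
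*If all local leakages are at most $1/G$, then the scheme is $\eta$-simulated by a Gaussian scheme with leakage $2G\epsilon$, the same bandwidth and the same sampling probabilities.*

The proof is in Appendix E. Up to constants, the right side of (4) is the capacity of $d$ uses of a Gaussian channel with input energy $E$ and noise variance $G^2$. The bandwidth-limited regime of this channel gives $G\approx\sqrt d$. Its power-limited regime gives $G\approx E^{1/4}$.

**Theorem 5 (Unlimited resources).** *For $\eta\in(0,1)$, every scheme with leakage $\epsilon\ge1/K$ is $\eta$-simulated by a Gaussian scheme without sampling whose leakage is at most*
$$C\eta^{-2}K\epsilon^2\sqrt{\ln(2|\mathcal X|/\eta)}.$$

The proof is in Appendix F. The bound does not depend on the number of iterations, although the same records are reused throughout.

**Remark 2.** The converses concern the model (1), in which the noise is independent of the data. Cryptographic encodings with data-dependent randomness can emulate a trusted curator when all users take part [23]. They lie outside this model.

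## IV. Conclusion & Future Directions

We determined, up to logarithms, the largest privacy gain that non-Gaussian noise can give over Gaussian wireless aggregation. A gain $G$ requires about $G^2$ channel uses, energy $G^4$ and $K\epsilon\ge G$, and lattice noise meets all three requirements at once. The gain appears for nonlinear statistics. It does not improve the rates of ordinary convex training, where Gaussian noise is already nearly optimal.

Two questions remain open. First, we do not know whether Theorem 4 survives when a few sampled users have local leakage much larger than $1/G$. Theorem 5 does cover that case. Second, our scheme assumes exact channel inversion and a known thermal noise level, and it would be useful to quantify the effect of errors in both.

## References

[1] M. S. E. Mohamed, W.-T. Chang, and R. Tandon, "Privacy amplification for federated learning via user sampling and wireless aggregation," arXiv:2103.01953, 2021.

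[2] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," *ISIT*, 2020.

[3] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," arXiv:2006.05459, 2020.

[4] B. Balle, G. Barthe, and M. Gaboardi, "Privacy amplification by subsampling: Tight analyses via couplings and divergences," *NeurIPS*, 2018.

[5] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," *ITCS*, 2024.

[6] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *FOCS*, 2014.

[7] P. Kairouz, Z. Liu, and T. Steinke, "The distributed discrete Gaussian mechanism for federated learning with secure aggregation," *ICML*, 2021.

[8] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," *ISIT*, 2022.

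[9] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, and S. Yekhanin, "Pan-private streaming algorithms," *ICS*, 2010.

[10] V. Balcer, A. Cheu, M. Joseph, and J. Mao, "Connecting robust shuffle privacy and pan-privacy," *SODA*, 2021.

[11] L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi, "On distributed differential privacy and counting distinct elements," arXiv:2009.09604, 2020.

[12] A. Cheu and J. Ullman, "The limits of pan privacy and shuffle privacy for learning and estimation," *STOC*, 2021.

[13] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[14] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," *STOC*, 2021.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[16] Y. Issartel, "Functional estimation under local differential privacy: General lower bounds and applications to entropy and power sums," arXiv:2611.25063, 2026.

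[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[18] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[19] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

[20] I. Mironov, "Rényi differential privacy," *CSF*, 2017.

[21] V. Feldman and T. Zrnic, "Individual privacy accounting via a Rényi filter," *NeurIPS*, 2021.

[22] B. Balle, J. Bell, A. Gascón, and K. Nissim, "Private summation in the multi-message shuffle model," *CCS*, 2020.

[23] N. Bitansky, S. Erabelli, R. Garg, and Y. Ishai, "Shuffling is universal: Statistical additive randomized encodings for all functions," IACR ePrint 2025/1442.

[24] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," *NeurIPS*, 2024.

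[25] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[26] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, 2012.

## Appendix A: Hellinger Distance

The distance $H$ is a metric and does not increase under a common channel. Its square is jointly convex and is at most $\chi^2$. We also need the following form of a known subadditivity property [24].

**Lemma 2.** *Let $P,P'$ be laws of finite sequences. Let $h_t$ be the Hellinger distance between their conditional laws at step $t$, given the same past. Then*
$$\mathrm{TV}(P,P')\le2\Big(\mathbb E_P\sum_th_t^2\Big)^{1/2}.$$

*Proof.* Work under $P$, and let $r_t$ be the square root of the conditional likelihood ratio of $P'$ to $P$. Given the past, $\mathbb E(1-r_t)=h_t^2/2$ and $\mathbb E(1-r_t)^2\le h_t^2$.

Set $M_0=1$ and $M_t=\min\{1,M_{t-1}r_t\}$. Expanding $(1-M_{t-1}r_t)^2$ gives
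$$\mathbb E[(1-M_t)^2\mid\text{past}]\le(1-M_{t-1})^2+M_{t-1}h_t^2.$$
The final value $M$ therefore satisfies $\mathbb E(1-M)^2\le\mathbb E\sum_th_t^2$. Since $M\le\prod_tr_t$,
$$\mathrm{TV}(P,P')=\mathbb E\Big(1-\prod_tr_t^2\Big)_+\le2\,\mathbb E(1-M).$$
Cauchy–Schwarz completes the proof. ∎

## Appendix B: Proof of Lemma 1

The variance of the two-sided geometric law gives
$$\mathbb En^2=\frac{(2\pi/s)^2}{2\sinh^2(\pi a)}\le\frac2{s^2a^2}\le a^{-2}.$$
Since $sn\in2\pi\mathbb Z$, we have $\mathbb Ee^{isz}=\mathbb Ee^{ism}=a$. This proves (3).

Put $\beta=sa$, and let $\ell$ range over $(2\pi/s)\mathbb Z$. The density of $z$ is $q(z)\propto\sum_\ell e^{-\beta|\ell|}\varphi(z-\ell)$. Hence $(\ln q)'(z)$ is the mean of $\ell-z$ under the weights $e^{-\beta|\ell|}\varphi(z-\ell)$.

The ratio $e^{-\beta|\ell|}/e^{\beta\ell}$ is nonincreasing in $\ell$, and $e^{-\beta|\ell|}/e^{-\beta\ell}$ is nondecreasing. This mean therefore lies between the means under the two weights $e^{\pm\beta\ell}\varphi(z-\ell)\propto\varphi(z\pm\beta-\ell)$. Those means equal $\pm\beta+(\ln\vartheta)'(z\pm\beta)$, where, by Poisson summation,
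$$\vartheta(z)=\frac{2\pi}s\sum_\ell\varphi(z-\ell)=1+2\sum_{j\ge1}a^{j^2}\cos(jsz).$$
For $a\le1/8$ we have $\vartheta\ge0.74$ and $|\vartheta'|\le2.01\,sa$. Thus $|(\ln q)'|\le4sa$.

A shift by $v_j$ consequently changes the log-density of coordinate $j$ by at most $4sa|v_j|$. If two densities have log-ratio bounded in absolute value by $\kappa$, their order-$\alpha$ Rényi divergences are at most $\alpha\kappa^2/2$ [25]. Adding over the independent coordinates proves the lemma. ∎

## Appendix C: Proof of Theorem 2

Discard the terms with $c_j=0$. The little Grothendieck theorem [26] provides weights $w_j>0$ with $\sum_jw_j=1$ such that
$$\sum_j\frac{c_j^2}{w_j}\langle\mathbf v_j,\mathbf v\rangle^2\le\frac\pi2\Lambda^2\|\mathbf v\|^2\qquad\text{for all }\mathbf v.\tag{5}$$
Summing (5) over an orthonormal basis and applying Cauchy–Schwarz gives $\sum_j|c_j|\le\Lambda\sqrt{\pi N/2}$.

The $4$-periodic extension of $|t|$ from $[-2,2]$ is the $1$-Lipschitz function
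$$\tau(t)=1-\frac8{\pi^2}\sum_{l\ge1\text{ odd}}\frac{\cos(\pi lt/2)}{l^2}.$$
Define $F^\circ$ by replacing $|\cdot|$ with $\tau$ in $F$. Then $F^\circ$ is $\Lambda$-Lipschitz and $F^\circ(\bar{\mathbf f})=F(\bar{\mathbf f})$.

*Sampling error.* Let $\hat{\mathbf f}=(Kp)^{-1}\sum_{k\in\mathcal K_1}\mathbf f(x_k)$. Then $\mathbb E\|\hat{\mathbf f}-\bar{\mathbf f}\|^2\le(1-p)/(Kp)$, which gives the second term of the theorem. It remains to estimate $F^\circ(\hat{\mathbf f})$ conditionally on $\mathcal K_1$.

*Truncation.* Keep only the odd $l\le NK$. This changes $F^\circ$ by at most $\sum_j|c_j|/(NK)\le2\Lambda/K$. Let $S\le1+\ln(NK)$ be the sum of $1/l$ over the retained $l$.

*Transmission.* Put $\lambda=(K\epsilon)^2/(16\pi^3S\Lambda^2)$. For sufficiently small $a$, there are positive integers $r_{jl}$ with
$$\frac{\lambda c_j^2}{w_jl^3}\le a^2r_{jl}\le\frac{2\lambda c_j^2}{w_jl^3}.$$
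Assign $r_{jl}$ channel uses to the pair $(j,l)$. On each of them, a participant sends $\pi l\langle\mathbf v_j,\mathbf f(x)\rangle/(2sKp)$, and the artificial noise is lattice noise with parameter $a$.

*Privacy.* By (5), the parameter $\epsilon_0$ of Lemma 1 satisfies
$$\epsilon_0^2=\frac{4\pi^2}{(Kp)^2}\sum_{j,l}a^2r_{jl}\,l^2\langle\mathbf v_j,\mathbf f(x)\rangle^2\le\frac{4\pi^3\lambda S\Lambda^2}{(Kp)^2}=\frac{\epsilon^2}{4p^2}.$$
The local leakage is at most $2\epsilon_0\le\epsilon/p$, so the scheme has leakage $\epsilon$.

*Estimation.* Let $y$ be a received symbol assigned to $(j,l)$. By (3), $a^{-1}\cos(sy-\pi lb_j/2)$ is unbiased for $\cos\big(\pi l(\langle\mathbf v_j,\hat{\mathbf f}\rangle-b_j)/2\big)$. Its variance is at most $a^{-2}$, and different symbols are conditionally independent.

Average these estimates for each $(j,l)$ and substitute the averages into the truncated series. The resulting variance is at most
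$$\sum_{j,l}\frac{c_j^2}{l^4a^2r_{jl}}\le\frac S\lambda=\frac{16\pi^3S^2\Lambda^2}{(K\epsilon)^2}.$$
Adding the three errors proves the theorem. ∎

## Appendix D: Proof of Theorem 3

### A. The lattice scheme

Take $a=6/\sqrt N\le1/8$ and $\mathbf g(x)=\pi x/(2sup)$. The PS decides according to the sign of $\sum_j\cos(sy_j)$. The energy is at most $N/a^2\le N^2$.

The hypothesis on $p$ implies $up\ge0.9$, so $\epsilon_0\le2\pi a/(up)\le1$. By Lemma 1, the leakage is at most $p\sqrt{e-1}\,\epsilon_0\le50/(u\sqrt N)$.

The signal part of $sy_j$ equals $\frac\pi{2u}(\sum_kx_k)_j+\zeta_j$, where $\zeta_j$ is the sampling error. The first term is $0$ or $\pi$ modulo $2\pi$, according to the case. Moreover,
$$\mathbb E\zeta_j^2\le\frac{\pi^2L(1-p)}{4up}\le1,$$
so $\mathbb E\cos\zeta_j\ge1/2$. By (3), the independent variables $\cos(sy_j)$ have means of the correct sign and of magnitude at least $a/2$. Hoeffding's inequality bounds the error probability by $e^{-Na^2/8}<0.02$. This proves (a).

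### B. Higher differences of a Gaussian scheme

**Lemma 3.** *Consider a Gaussian scheme with leakage $\epsilon$. Fix two records $x^+,x^-$ and $L$ users, and fix the records of all other users. For $\sigma\in\{\pm1\}^L$, let $P_\sigma$ be the transcript law when the $i$-th chosen user holds $x^{\sigma_i}$. For an absolute constant $C_1$,*
$$\Big\|\sum_\sigma\Big(\prod_i\sigma_i\Big)P_\sigma\Big\|_1\le(C_1\epsilon\sqrt L)^L.$$

*Proof.* Condition on the coins of the PS, and put $R=1/(\epsilon\sqrt L)$. If $R<2$, the claim is trivial for $C_1\ge4$. Assume $R\ge2$.

In iteration $t$, let $S_\pm$ denote translation by $\mathbf g_t(x^\pm)$. For complex $z_i$ with $|z_i|\le R$, define
$$B_i=p_t\Big[\frac{1+z_i}2(S_+-I)+\frac{1-z_i}2(S_--I)\Big].$$
Replace the conditional density of $\mathbf y_t$ by $\prod_i(I+B_i)\varphi$, convolved with the law of the other users' contribution. The product of these kernels over $t$ is a complex density $P_z$. It is polynomial in $z$ and equals $P_\sigma$ at $z=\sigma$.

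Let $e_t=p_t\max\{\epsilon_t(x^+),\epsilon_t(x^-)\}$ and $w=2RLe_t$. Along every history, $\sum_te_t^2\le2\epsilon^2$.

The function $\sum_iB_i\varphi/\varphi$ has mean zero and norm at most $w$ in $L^2(\varphi)$. Therefore
$$\Big\|\varphi+\sum_iB_i\varphi\Big\|_1\le\sqrt{1+w^2}.$$

For a product of $j\ge2$ of the operators $B_i$, write $\varphi$ as a convolution of $j$ Gaussians of covariance $\mathbf I/j$, and apply one operator to each. Translating such a Gaussian by $\mathbf v$ changes it by at most $\sqrt j\|\mathbf v\|$ in $L^1$. By (2), the product applied to $\varphi$ thus has $L^1$ norm at most $(2Re_t\sqrt j)^j$. There are at most $L^j/j!$ such products, and $j^j\le e^jj!$. Hence
$$\Big\|\prod_i(I+B_i)\varphi\Big\|_1\le\sqrt{1+w^2}+\sum_{j\ge2}\frac{(\sqrt e\,w)^j}{\sqrt{j!}}\le e^{C_0w^2}$$
for an absolute $C_0$. Indeed, the middle expression is $1+\mathcal O(w^2)$ for $w\le1$, and it is always at most $\sqrt2\,e^{ew^2}$ by Cauchy–Schwarz.

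Convolution with a probability law does not increase the $L^1$ norm. Integrating the iterations in reverse order gives
$$\|P_z\|_1\le\exp(8C_0R^2L^2\epsilon^2)=e^{8C_0L}.$$
For $z\in[-1,1]^L$, Cauchy's formula now yields $\|\partial_1\cdots\partial_LP_z\|_1\le(R-1)^{-L}e^{8C_0L}$. The alternating sum is the integral of this derivative over $[-1,1]^L$. The lemma follows with $C_1=4e^{8C_0}$. ∎

### C. The lower bounds

For each $j\le N$, reserve $L$ blocks of $u$ users. All users in block $(j,i)$ hold $\sigma_{ji}\mathbf e_j$, and all remaining users hold $0$. Under the prior $\Pi_\pm$, the rows of $\sigma$ are independent and uniform subject to $\prod_i\sigma_{ji}=\pm1$. Since $4$ divides $L$, the two priors are supported on the two cases of the grid test.

Suppose $C_1u\epsilon\sqrt L\le1$, and change the prior one row at a time. With the other rows fixed, one such change alters the transcript law by $2^{1-L}$ times an alternating sum over the $L$ block signs.

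Flipping a block is a sequence of $u$ single-user flips. That sum therefore telescopes into $u^L$ sums of the form in Lemma 3, and has norm at most $1$. The transcript laws under $\Pi_+$ and $\Pi_-$ thus satisfy
$$\mathrm{TV}\le N2^{-L}\le\frac1{16}.\tag{6}$$
A test with error probability at most $1/3$ requires $\mathrm{TV}\ge1/3$. This proves (b).

For (c), take
$$u=\Big\lfloor\min\Big\{\frac1{C_1\epsilon\sqrt L},\frac K{NL}\Big\}\Big\rfloor\ge1.$$
The target equals $uV/K$, where $V=\sum_j|\sum_i\sigma_{ji}|$. For an even integer $r$, we have $|r+2|-2|r|+|r-2|=4\cdot\mathbf 1\{r=0\}$. The means of $|\sum_i\sigma_{ji}|$ under the two priors consequently differ by
$$2^{3-L}\binom{L-2}{L/2-1}\ge\frac1{\sqrt L}.$$
So the means of $V$ differ by at least $N/\sqrt L$.

The signs in a row are pairwise independent, which gives $\operatorname{Var}V\le NL$. By Chebyshev's inequality, for $N\ge C$ the variable $V$ is within $N/(4\sqrt L)$ of its mean with probability at least $15/16$.

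Suppose an estimator had error less than $uN/(4K\sqrt L)$ with probability at least $2/3$ on every dataset. It would distinguish the priors with error probability at most $1/3+1/16$, which contradicts (6). This proves (c). ∎

## Appendix E: Proof of Theorem 4

We find extra Gaussian noise that is almost invisible when added to $\mathbf z_t$, yet suffices for privacy together with the thermal noise. Fix a history, drop the index $t$ from $\mathbf g,\mathbf z$ and $\epsilon(\cdot)$, and let $\boldsymbol\Sigma$ be the covariance of $\mathbf n_t$.

*Step 1: the encoder is small relative to the noise.* For any $\mathbf w$, Cauchy–Schwarz gives
$$\langle\mathbf w,\mathbf g(x)\rangle^2\le\chi^2(\mathbf z+\mathbf g(x)\,\|\,\mathbf z)\,\operatorname{Var}\langle\mathbf w,\mathbf z\rangle.$$
In particular, $\mathbf g(x)=0$ if $\epsilon(x)=0$. For the other records, put $\mathbf v_x=\mathbf g(x)/(G\epsilon(x))$. Then
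$$\mathbf v_x^\top(\mathbf I+\boldsymbol\Sigma)^{-1}\mathbf v_x\le G^{-2}.\tag{7}$$

*Step 2: a greedy covariance.* Start from $\mathbf D=0$. As long as some record has $\mathbf v_x^\top(\mathbf I+\mathbf D)^{-1}\mathbf v_x>1$, add $\mathbf v_x\mathbf v_x^\top$ to $\mathbf D$. Each addition at least doubles $\det(\mathbf I+\mathbf D)$.

Let $\mathbf M=\mathbf I+6\boldsymbol\Sigma/G^2$. Since $G^2\ge6$, we have $\mathbf M\succeq6(\mathbf I+\boldsymbol\Sigma)/G^2$. By (7), $\mathbf v_x^\top\mathbf M^{-1}\mathbf v_x\le1/6$. After $J$ additions,
$$J\ln2\le\ln\det(\mathbf M+\mathbf D)\le\ln\det\mathbf M+\operatorname{tr}(\mathbf M^{-1}\mathbf D)\le\ln\det\mathbf M+J/6.$$
The procedure therefore stops. Since $\operatorname{tr}\boldsymbol\Sigma\le E_t$, it stops with
$$J\le2\ln\det\mathbf M\le2d_t\ln\Big(1+\frac{6E_t}{G^2d_t}\Big).\tag{8}$$

*Step 3: the Gaussian iteration.* Use the same sampling probability, no artificial noise, and the encoder $\mathbf g'=(\mathbf I+\mathbf D)^{-1/2}\mathbf g$. The stopping rule gives $\|\mathbf g'(x)\|\le G\epsilon(x)\le1$. By (2), the new local leakage is at most $2G\epsilon(x)$.

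On receiving $\mathbf y'$, the PS draws $\mathbf n_t$ itself and forms
$$\tilde{\mathbf y}_t=(\mathbf I+\mathbf D)^{1/2}\mathbf y'+\mathbf n_t.$$
It appends $\tilde{\mathbf y}_t$ to the simulated history. This vector has the law of $\mathbf y_t+\mathbf w$, where $\mathbf w\sim\mathcal N(0,\mathbf D)$ is independent of $\mathbf y_t$.

*Step 4: the extra noise is almost invisible.* Let $h(\mathbf v)=H(\mathbf z+\mathbf v,\mathbf z)$. This function is even and subadditive, and $h(r\mathbf g(x))\le\epsilon(x)$ for $0\le r\le1$. Hence, for any real $Z$,
$$h(Z\mathbf v_x)\le\Big\lceil\frac{|Z|}{G\epsilon(x)}\Big\rceil\epsilon(x)\le\frac{|Z|+1}G.$$
For a standard Gaussian $Z$, it follows that $\mathbb Eh(Z\mathbf v_x)^2\le4/G^2$.

Apply Plancherel's theorem to the square root of the density of $\mathbf z$. It gives a probability measure $\rho$ with
$$h(\mathbf v)^2=2\int\big(1-\cos\langle\boldsymbol\omega,\mathbf v\rangle\big)\,d\rho(\boldsymbol\omega).$$
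Write $\mathbf D=\sum_{i\le J}\mathbf v_i\mathbf v_i^\top$, where the $\mathbf v_i$ are the vectors chosen in Step 2. Since $1-e^{-r}$ is subadditive for $r\ge0$,
$$\mathbb Eh(\mathbf w)^2=2\int\big(1-e^{-\boldsymbol\omega^\top\mathbf D\boldsymbol\omega/2}\big)d\rho\le\sum_{i\le J}\mathbb Eh(Z\mathbf v_i)^2\le\frac{4J}{G^2}.$$
By data processing and convexity, $H^2(\tilde{\mathbf y}_t,\mathbf y_t)\le4J/G^2$.

*Step 5: all iterations.* The right side of (8) is increasing and superadditive in $(d_t,E_t)$. Along every history, the squared Hellinger errors therefore sum to at most
$$\frac{8d}{G^2}\ln\Big(1+\frac{6E}{G^2d}\Big)\le\frac{\eta^2}4.$$
Lemma 2 gives total variation at most $\eta$, and Step 3 gives leakage $2G\epsilon$. ∎

## Appendix F: Proof of Theorem 5

Let $\mu$ be the empirical distribution of the records. Functions and operators indexed by records are extended linearly to signed measures on $\mathcal X$.

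### A. One iteration

Fix a history. Let $Q$ be the law of $\mathbf z_t$, and let $T_x$ be convolution with $(1-p_t)\delta_0+p_t\delta_{\mathbf g_t(x)}$. The law of $\mathbf y_t$ is $\prod_kT_{x_k}Q$. Define
$$\Phi_t(x)=\frac{d(T_xQ)}{dQ}-1\in L^2(Q),\qquad\text{so that}\qquad\|\Phi_t(x)\|\le p_t\epsilon_t(x).$$
For a distribution $\nu$ on $\mathcal X$, put $Q_\nu=e^{K(T_\nu-I)}Q$. This is the law of the received signal for a Poisson$(K)$ number of users with records drawn from $\nu$. The PS can sample it on its own.

**Lemma 4.** *For every distribution $\nu$ on $\mathcal X$,*
$$H\Big(\prod_kT_{x_k}Q,\ Q_\nu\Big)\le5\Big(\sum_k\|\Phi_t(x_k)\|^2\Big)^{1/2}+K\|\Phi_t(\mu-\nu)\|.$$

*Proof.* Let $A_1,\dots,A_J$ be convolutions with probability measures. For a uniformly random subset $S$ of the indices, put $A_S=\prod_{i\in S}A_i$ and $\bar A=\mathbb EA_S=\prod_i\frac{I+A_i}2$.

By the Efron–Stein inequality and data processing, the $L^2$-valued random variable $\sqrt{A_SQ}$ has variance at most $\frac14\sum_iH^2(A_iQ,Q)$. Comparing it with an independent copy and using convexity gives
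$$\mathbb EH^2(A_SQ,\bar AQ)\le\tfrac12\sum_iH^2(A_iQ,Q).$$
Now write $\prod_iA_i=A_SA_{S^c}$ and replace each factor by $\bar A$ in turn. This yields
$$H\Big(\prod_iA_iQ,\ \bar A^2Q\Big)\le\Big(2\sum_iH^2(A_iQ,Q)\Big)^{1/2}.\tag{9}$$

For $j\ge0$, let
$$P_j=\prod_k\big(I+2^{-j}(T_{x_k}-I)\big)^{2^j}Q.$$
Each factor moves $Q$ by Hellinger distance at most $2^{-j}\|\Phi_t(x_k)\|$. By (9),
$$H(P_j,P_{j+1})\le\Big(2^{1-j}\sum_k\|\Phi_t(x_k)\|^2\Big)^{1/2}.$$
Here $P_0$ is the true law, and $P_j\to Q_\mu$ in total variation. Summing over $j$ gives the first term of the lemma.

For the second term, take an integer $J\ge2K$ and put $B_\nu=I+(K/J)(T_\nu-I)$. Both $B_\mu Q$ and $B_\nu Q$ have density at least $1/2$ with respect to $Q$. Therefore
$$H(B_\mu Q,B_\nu Q)\le(K/J)\|\Phi_t(\mu-\nu)\|.$$
Replacing the $J$ commuting factors one at a time gives $H(B_\mu^JQ,B_\nu^JQ)\le K\|\Phi_t(\mu-\nu)\|$. Let $J\to\infty$. ∎

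### B. The simulating scheme

Assume first that $\epsilon\le\eta/(25\sqrt K)$. Set
$$r=\Big\lceil\frac{48K^2\epsilon^2}{\eta^2}\Big\rceil,\qquad G=\frac{70K\epsilon\sqrt{\ln(2|\mathcal X|)}}{\eta^2},\qquad J=\lceil(GK\epsilon)^2\rceil.$$
The PS maintains a posterior on $\mathcal X^r$, starting from the uniform prior. Each tuple is identified with its empirical distribution.

To simulate iteration $t$, choose vectors $\boldsymbol\phi_t(x)\in\mathbb R^{|\mathcal X|}$ with the same Gram matrix as the functions $\Phi_t(x)$. Run $J$ Gaussian iterations with sampling probability $1$ and encoder $G\boldsymbol\phi_t/\sqrt J$.

Index all these Gaussian iterations by $i$. In iteration $i$, the PS observes
$$\mathbf w_i\sim\mathcal N(\boldsymbol\theta_i(\mu),\mathbf I),\qquad\boldsymbol\theta_i(\nu)=GK\boldsymbol\phi_t(\nu)/\sqrt J,$$
and updates its posterior using this likelihood. Note that $\|\boldsymbol\theta_i(\nu)\|\le1$ for every distribution $\nu$.

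Let $\nu_i$ be the posterior mean before iteration $i$. Let $\bar\nu_t$ be the average of the $J$ means associated with $t$. The PS appends a sample from $Q_{\bar\nu_t}$ to the simulated history. Every encoder has norm at most $1$, so by (2) this scheme has leakage at most $2G\epsilon$.

### C. Accuracy of the simulation

Let $q_i$ be the posterior predictive density of $\mathbf w_i$. For every tuple $\tilde\mu$,
$$\prod_iq_i(\mathbf w_i)\ge|\mathcal X|^{-r}\prod_i\varphi(\mathbf w_i-\boldsymbol\theta_i(\tilde\mu)).$$
Take logarithms and expectations. Then let $\tilde\mu$ consist of $r$ independent draws from $\mu$, independent of the run. We obtain
$$\begin{aligned}\sum_i\mathbb E\,\mathrm{KL}\big(\mathcal N(\boldsymbol\theta_i(\mu),\mathbf I)\,\|\,q_i\big)&\le r\ln|\mathcal X|+\tfrac12\sum_i\mathbb E\|\boldsymbol\theta_i(\mu-\tilde\mu)\|^2\\&\le r\ln|\mathcal X|+\frac{G^2K^2\epsilon^2}{2r}.\end{aligned}\tag{10}$$
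The last step uses $\sum_t\|\Phi_t(x)\|^2\le\epsilon^2$ for every $x$.

The density $q_i$ is a mixture of unit-covariance Gaussians with means in the unit ball. By Hoeffding's lemma, its centered log-moment generating function is at most $\|\boldsymbol\lambda\|^2$ at every $\boldsymbol\lambda$. The variational formula for relative entropy then shows that the $i$-th divergence in (10) is at least $\frac14\|\boldsymbol\theta_i(\mu-\nu_i)\|^2$. By Jensen's inequality,
$$K^2\sum_t\mathbb E\|\Phi_t(\mu-\bar\nu_t)\|^2\le\frac{4r\ln|\mathcal X|}{G^2}+\frac{2K^2\epsilon^2}r.$$
By Lemma 4, the expected sum of squared Hellinger errors is thus at most
$$50K\epsilon^2+\frac{8r\ln|\mathcal X|}{G^2}+\frac{4K^2\epsilon^2}r\le\frac{\eta^2}4.$$
Each term is at most $\eta^2/12$. For the middle term we use $r\le49K^2\epsilon^2/\eta^2$, which holds because $K\epsilon\ge1$.

Compare the simulation with the process that runs the same Gaussian iterations but draws each appended signal from its true conditional law. The appended signals of that process have exactly the original transcript law. Lemma 2 therefore gives total variation at most $\eta$.

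Finally, suppose $\epsilon>\eta/(25\sqrt K)$. Put $R=\sqrt{8\ln(2|\mathcal X|/\eta)}$ and $J=\lceil R^2\rceil$. Run $J$ Gaussian iterations without sampling, using the one-hot encoder scaled by $R/\sqrt J$. Averaging and rounding recovers the exact histogram with probability at least $1-2|\mathcal X|e^{-R^2/8}=1-\eta$. The PS can then run the original scheme by itself. The leakage is at most $2R\le1250\,RK\epsilon^2/\eta^2$. ∎

## Appendix G: Proofs of Theorem 1 and Corollary 1

*Theorem 1(a).* Take $\eta=1/4$. If $\Gamma=K\epsilon$, apply Theorem 5. Otherwise apply Theorem 4, for which we check (4). If $\Gamma=E^{1/4}$, it follows from $\ln(1+r)\le r$, since $G^4\ge3072E$. If $\Gamma=\sqrt d$, it holds because $G^2\ge512\,d\ln(2+E)$. ∎

*Theorem 1(b).* Choose
$$N=\Big\lfloor\Big(\frac\Gamma{700\ln K}\Big)^2\Big\rfloor,\qquad u=\Big\lceil\frac{50}{\epsilon\sqrt N}\Big\rceil\le\frac{51}{\epsilon\sqrt N}.$$
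The assumption $\Gamma\ge C\ln K$ makes $N$ large enough for Theorem 3. Also $N\le\Gamma^2\le K\epsilon\Gamma\le K$, so $L\le13\ln K$. Hence $NLu\le51L\sqrt N/\epsilon\le K$.

Theorem 3(a) with $p=1$ gives leakage $\epsilon$, bandwidth $N\le d$ and energy $N^2\le E$. By Theorem 3(b), Gaussian schemes need leakage at least $c/(u\sqrt L)\ge c\,\Gamma\epsilon/\ln^{3/2}K$. ∎

*Corollary 1.* By Theorem 5 with $\eta=1/4$, a scheme with leakage $\epsilon$ yields a Gaussian scheme with leakage $\tilde{\mathcal O}(K\epsilon^2+1/K)$. This proves (a).

For (b), use the grid test with $u=\lceil K^\gamma\rceil$ and the largest $N$ satisfying $NLu\le K$. Then $N=\tilde\Theta(K^{1-\gamma})$ and $N\le K^{1-\gamma}$. Theorem 3 gives both the lattice scheme and the Gaussian lower bound. A Gaussian scheme nearly attains that bound by taking $p=1$ and $\mathbf g(x)=3x/u$, and rounding $y_1/3$ to the nearest even integer. ∎

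*Table I.* For $\gamma=3/4$, the choice $p\asymp K^{-1/2}$ satisfies the hypothesis of Theorem 3(a). A scheme with the listed sampling rate and leakage has local leakages $\tilde{\mathcal O}(K^{-3/4})$ in the first column and $\tilde{\mathcal O}(K^{-3/8})$ in the second. Theorem 4 therefore applies with any $G\le K^{1/4}$ that satisfies (4). If the energy were polynomially smaller than listed, it would give a Gaussian scheme contradicting Theorem 3(b). The same holds for the bandwidth, provided the energy is polynomial in $K$.

Lastly, consider estimating $\|K^{-1}\sum_kx_k\|_1$ with $N=\lfloor K^{1-\gamma}\rfloor$, to accuracy $cL^{-3/2}$ for a small enough $c$. By Theorem 3(c), Gaussian schemes need leakage $\tilde\Omega(K^{-\gamma})$, and the plug-in estimator attains this up to logarithms. Theorem 2 achieves leakage $\tilde{\mathcal O}(\sqrt N/K)=\tilde{\mathcal O}(K^{-(1+\gamma)/2})$.
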